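# The Continuous-Time Limit of the gH-Gradient Multiplier Rule for Interval Reservoir Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete-time reservoir problem with interval-valued costs can be written in volumes and outflows, or in volumes alone. The gH-gradient multiplier rule is a necessary optimality condition in either form. We study what remains of the two conditions, at interior trajectories, when the time step tends to zero. The extremum functions of the cost are smooth, have positive definite Hessians $A$ and $B$ in the outflow, and depend on a continuous signal. Limits of the first form satisfy an interval maximum principle, which characterizes them when $BA^{-1}$ is a P-matrix. Under the same condition, for signals of bounded variation, the limits of the second form are the solutions of a convexified Euler–Lagrange inclusion. However, the second form can lose all content: every $C^1$ trajectory may be a limit of points that satisfy it exactly. For irreducible $BA^{-1}$, this happens if a principal minor is negative, or if a signal that acts nondegenerately has unbounded variation on every interval. For Brownian signals and $N$ periods, we identify the limit at the critical interval width $N^{-1/2}$.

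## 1 Introduction

Interval-valued objective functions model costs that are known only within bounds. In multiperiod planning, such as the regulation of reservoirs, the number of periods is usually a modelling choice. An optimality condition for these problems should therefore keep its meaning when the periods are made shorter.

Stefanini and Arana-Jiménez [9] expressed Karush–Kuhn–Tucker conditions through the gH-gradient. Villanueva and de Oliveira [12] extended the resulting multiplier rule to equality and abstract constraints. Its unconstrained version is also the stopping condition of descent methods such as that of Mondal et al. [5]. For interval problems of optimal control and of the calculus of variations, see Villanueva [11] and Debnath and Pokharna [2].

The main application in [12] is reservoir regulation, for which two formulations are offered. The *full* form keeps volumes and outflows as variables. The *condensed* form eliminates the outflows through the system equation. The two have the same solutions, and continuous time is proposed in [12] as a further use of the theory.

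This work asks which trajectories are limits of points satisfying the rule as the time step tends to zero. For real-valued costs, deriving necessary conditions by discrete approximation is classical; see Mordukhovich [6]. To our knowledge, the limit of the gH-gradient rule has not been studied. For smooth costs with positive definite Hessians in the outflow, and for interior trajectories, we obtain the following answers.

- Limits of the full form satisfy an interval maximum principle, whatever the continuous price signal. Under a P-matrix condition, which is automatic for one reservoir, the converse holds (Theorem 3.1).
- Under that condition, and for signals of bounded variation, the limits of the condensed form are exactly the solutions of an Euler–Lagrange inclusion (Theorem 3.2).
- Under nondegeneracy assumptions, if either hypothesis fails throughout the time interval, then *every* trajectory is a limit of the condensed form, with its end volumes matched exactly (Theorem 3.3). One reservoir with Brownian prices and arbitrarily narrow intervals is an instance.
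- For signals of bounded variation, a Hessian condition number below $3+2\sqrt2$ excludes this collapse. The constant is sharp for two or more reservoirs (Corollary 3.2).
- For Brownian signals acting nondegenerately and widths of order $\epsilon$, the transition from the classical Euler–Lagrange equation to collapse takes place at $N\asymp\epsilon^{-2}$ periods (Theorem 3.4 and Corollary 3.3).

Several tools are borrowed. Lemma 2.1 is a version of Rohn's convex hull theorem [7], and the link between principal minors and sign reversal is due to Fiedler and Pták [3]. Rapid switching comes from relaxation theory [1], and our switching rule is a variant of sum-up rounding [8]. The constant $3+2\sqrt2$ goes back to Strang's work on Jordan products [10]. The Brownian scaling parallels Leland's analysis of transaction costs [4].

Section 2 contains the preliminaries and poses the problem. The limits are determined in Sect. 3. Examples are given in Sect. 4, and Sect. 5 concludes.

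## 2 Preliminaries

We first recall the multiplier rule and prove two facts about matrices. We then write the rule for both formulations.

### 2.1 Basic Definitions and Auxiliary Results

Let $\mathcal D$ be the set of diagonal $m\times m$ matrices with entries in $[0,1]$, and let $\mathcal V$ be the set of its $2^m$ vertices. For a pair $\underline a,\overline a$ of vectors or matrices, we write
$$a^\Lambda=(I-\Lambda)\underline a+\Lambda\overline a,\qquad \Lambda\in\mathcal D .$$
For vectors, $[\underline a\vee\overline a]=\{a^\Lambda:\Lambda\in\mathcal D\}$ is the box with opposite corners $\underline a$ and $\overline a$. It contains $0$ if and only if $\underline a_i\overline a_i\le0$ for all $i$.

If $F=[\underline f,\overline f]$ has $C^1$ extremum functions, its gH-gradient is $\nabla_{gH}F=[\nabla\underline f\vee\nabla\overline f]$. A feasible point is a *local weak LU-solution* if no nearby feasible point makes both extremum functions strictly smaller. We need the following case of [12, Theorem 3.8].

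**Theorem 2.1** (Villanueva and de Oliveira [12]) *Let $x^*$ be a local weak LU-solution for such an $F$, subject to $C^1$ equality constraints $h_j=0$ whose gradients at $x^*$ are linearly independent. Then $0\in\nabla_{gH}F(x^*)+\sum_j\lambda_j\nabla h_j(x^*)$ for some real numbers $\lambda_j$.*

A square matrix is a *P-matrix* if all its principal minors are positive. A matrix $M$ is *irreducible* if, for every nonempty proper index set $\mathcal I$, there are $i\in\mathcal I$ and $j\notin\mathcal I$ with $M_{ji}\ne0$. In particular, every $1\times1$ matrix is irreducible.

**Lemma 2.1** *Suppose that $\det\underline H>0$ and that $\overline H\,\underline H^{-1}$ is a P-matrix. Then $\det H^\Lambda>0$ for all $\Lambda\in\mathcal D$. For any vectors $\underline a,\overline a$, the vector $g(\Lambda)=(H^\Lambda)^{-1}a^\Lambda$ is a convex combination of the $g(V)$, $V\in\mathcal V$.*

*Proof* At a vertex $V$, $\det H^V$ is $\det\underline H$ times a principal minor of $\overline H\,\underline H^{-1}$, the empty minor being $1$. By Cramer's rule, both $\det H^\Lambda$ and $\operatorname{adj}(H^\Lambda)a^\Lambda$ are affine in each diagonal entry of $\Lambda$. Multilinear interpolation gives weights $\theta_V\ge0$, with sum one, such that
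$$\det H^\Lambda=\sum_V\theta_V\det H^V,\qquad \operatorname{adj}(H^\Lambda)a^\Lambda=\sum_V\theta_V(\det H^V)\,g(V).$$
Both assertions follow. □

**Lemma 2.2** *Let $M$ be irreducible and $b\in\mathbb R^m$. Suppose that $b\neq0$, or that $b=0$ and $M$ has a negative principal minor. Then there is $f\in\mathbb R^m$ with $f_i(Mf+b)_i<0$ for all $i$.*

*Proof* Some $f\ne0$ satisfies the inequalities on its support. If $b_i\neq0$, take a small multiple of the $i$-th unit vector, with sign opposite to that of $b_i$. Otherwise, a principal submatrix has a negative eigenvalue, and we extend an eigenvector by zeros.

Choose such an $f$ with maximal support $\mathcal I$. If $\mathcal I$ is proper, take $i\in\mathcal I$ and $j\notin\mathcal I$ with $M_{ji}\ne0$. After a small change of $f_i$, we have $(Mf+b)_j\neq0$. Giving $f_j$ a small value of the opposite sign enlarges the support and preserves the other inequalities. This contradicts maximality. □

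### 2.2 The Interval Reservoir Problem

There are $m$ reservoirs and $N$ periods of length $h=1/N$. At time $t_k=kh$, the volumes are $x_k\in\mathbb R^m$ and the outflow rates are $u_k\in\mathbb R^m$. The cost $L=[\underline\ell,\overline\ell]$ is a function of $z=(t,s,x,u)$, where $s$ is the current value of a signal $\xi:[0,1]\to\mathbb R$, such as a price. With $z_k=(t_k,\xi(t_k),x_k,u_k)$, the problem is
$$
\begin{aligned}
&\text{minimize } && h\sum_{k=0}^{N-1}L(z_k)\\
&\text{subject to } && x_{k+1}=x_k-hu_k,\quad (x_k,u_k)\in S,\quad 0\le k<N,\\
& && x_0\text{ and }x_N\text{ prescribed}.
\end{aligned}
$$
This is the model of [12, Sect. 4], with a prescribed final volume in place of a terminal cost, and with running costs that may depend on the volume.

We consider *interior* trajectories, for which all $(x_k,u_k)\in\operatorname{int}S$. Theorem 2.1 then applies to both formulations. In the full form, it gives vectors $p_0,\dots,p_{N-1}$ such that
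$$
p_k\in[\underline\ell_u\vee\overline\ell_u](z_k)\quad(0\le k<N),\qquad
\frac{p_{k-1}-p_k}{h}\in[\underline\ell_x\vee\overline\ell_x](z_k)\quad(1\le k<N).\tag{F}
$$
In the condensed form, we substitute $u_k=(x_k-x_{k+1})/h$. For a real-valued cost $\ell$, the gradient of the objective with respect to $x_k$ is then
$$E_k\ell=\ell_u(z_k)-\ell_u(z_{k-1})+h\,\ell_x(z_k).$$
The rule becomes
$$(E_k\underline\ell)_i\,(E_k\overline\ell)_i\le0\qquad(1\le i\le m,\ 1\le k<N).\tag{C}$$

**Definition 2.1** A *path* is a function $y\in C^1([0,1];\mathbb R^m)$ whose outflow $v=-\dot y$ satisfies $(y(t),v(t))\in\operatorname{int}S$ for all $t$. We put
$$w(t)=(t,\xi(t),y(t),v(t)),\qquad d_k=|x_k-y(t_k)|+|u_k-v(t_k)|,\qquad d(x,y)=\max_{0\le k<N}d_k .$$
The path is a *limit of* (F), or of (C), if for all large $N$ there are trajectories $x^N$ satisfying that condition, with $d(x^N,y)\to0$.

Each $x^N$ is tested in the problem with its own end volumes. These converge to $y(0)$ and $y(1)$.

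## 3 Limits of the Multiplier Rule

We make two standing assumptions.

(A1) The signal $\xi$ is continuous, and $\underline\ell,\overline\ell\in C^3(\mathbb R^{2+2m})$.

(A2) The set $S$ is closed and convex, with nonempty interior. On $\Omega=[0,1]\times\xi([0,1])\times S$, we have $\underline\ell\le\overline\ell$, and the matrices $A=\underline\ell_{uu}$ and $B=\overline\ell_{uu}$ are positive definite.

The results are stated in terms of
$$M=BA^{-1},\qquad q=\overline\ell_{us}-M\underline\ell_{us}.$$
The vector $q$ vanishes exactly when $A^{-1}\underline\ell_{us}=B^{-1}\overline\ell_{us}$, that is, when both extremum costs call for the same response to a change in the signal.

Constants $C$ and $O(\cdot)$ depend only on the data and the path. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $k$. Put
$$\Delta u_k=u_k-u_{k-1},\qquad \Delta\xi_k=\xi(t_k)-\xi(t_{k-1}),\qquad \rho_k=h+|\Delta\xi_k|,$$
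and $\ell^\circ=\ell_{ut}-\ell_{ux}u+\ell_x$. Integration along the segment from $z_{k-1}$ to $z_k$ gives
$$E_k\ell=\langle\ell_{uu}\rangle\Delta u_k+\langle\ell_{us}\rangle\Delta\xi_k+\langle\ell^\circ\rangle h.\tag{1}$$
Each bracket denotes a coefficient that differs by $O(\rho_k+|\Delta u_k|)$ from the value of the enclosed function at $z_{k-1}$.

If $x_0=y(0)$ and $\sigma=\max_{|t-t'|\le h}|v(t)-v(t')|$, then
$$|x_k-y(t_k)|\le\sigma+h\sum_{j<k}d_j\qquad(0\le k\le N).\tag{2}$$

All our approximating trajectories come from the next lemma.

**Lemma 3.1** *Fix a path $y$, $K\ge1$ and $\eta>0$. Starting from $x_0=y(0)$, determine $u_k$ from an equation $\Psi_k(u_k)=0$, where the $C^2$ map $\Psi_k$ may depend on $u_0,\dots,u_{k-1}$. Suppose that the following hold whenever the earlier equations have been solved with $d_j\le\eta$ for $j<k$:*

*(i) $\|D\Psi_k(v(t_k))^{-1}\|\le K$, and $\|D^2\Psi_k\|\le K$ on the unit ball about $v(t_k)$;*

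*(ii) $|\Psi_k(v(t_k))|\le\delta+\sum_{j<k}\omega_jd_j$, for fixed numbers $\delta,\omega_j\ge0$ with $\sum_j\omega_j\le K$.*

*If $\delta+\sigma$ is small enough in terms of $K$ and $\eta$, then all the equations can be solved with*
$$d(x,y)\le2Ke^{1+2K^2}(\delta+\sigma).$$
*This solution depends continuously on any parameter on which $y$ and the maps $\Psi_k$ depend continuously.*

*Proof* Let $R=1/(2K^2)$. On the closed ball of radius $R$ about $v(t_k)$, the map $u\mapsto u-D\Psi_k(v(t_k))^{-1}\Psi_k(u)$ has Lipschitz constant at most $1/2$. If $2K|\Psi_k(v(t_k))|\le R$, it has a unique fixed point there, and
$$|u_k-v(t_k)|\le2K|\Psi_k(v(t_k))|.$$
By (ii) and (2), both $d_k$ and $2K|\Psi_k(v(t_k))|$ are at most
$$2K(\delta+\sigma)+\sum_{j<k}(h+2K\omega_j)d_j .$$
By the discrete Gronwall inequality, this expression does not exceed the stated bound. The induction therefore continues as long as that bound is at most $\min\{\eta,R\}$. Continuity follows from the uniqueness of each root. □

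In each application, $\eta$ is small enough to keep trajectories interior and the relevant Hessians uniformly invertible.

### The Full Form

**Theorem 3.1** *If a path $y$ is a limit of* (F), *then there is a Lipschitz function $p$ such that*
$$p(t)\in[\underline\ell_u\vee\overline\ell_u](w(t))\ \text{ for all }t,\qquad -\dot p(t)\in[\underline\ell_x\vee\overline\ell_x](w(t))\ \text{ a.e.}\tag{3}$$
*The converse holds if $M(w(t))$ is a P-matrix for all $t$.*

*Proof* The piecewise linear interpolants of the $p_k$ in (F) are bounded and uniformly Lipschitz. A subsequence converges uniformly to some $p$, which satisfies the first inclusion. Summing the second part of (F) gives, for $a<b$,
$$\int_a^b\min\{\underline\ell_{x_i},\overline\ell_{x_i}\}(w)\,dt\le p_i(a)-p_i(b)\le\int_a^b\max\{\underline\ell_{x_i},\overline\ell_{x_i}\}(w)\,dt .$$
This proves (3).

Conversely, choose $\Lambda_k\in\mathcal D$ with $p(t_k)=\ell_u^{\Lambda_k}(w(t_k))$, and a measurable $\Gamma:[0,1]\to\mathcal D$ with $-\dot p=\ell_x^\Gamma(w)$. Let $\Gamma_j$ be the mean of $\Gamma$ on $[t_{j-1},t_j]$, and set
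$$\Psi_k(u_k)=\ell_u^{\Lambda_k}(z_k)+h\sum_{j=1}^k\ell_x^{\Gamma_j}(z_j)-p(0).$$
Its derivative is $\ell_{uu}^{\Lambda_k}+O(h)$, so (i) follows from Lemma 2.1 and compactness. If each $z_j$ is replaced by $w(t_j)$, the right-hand side is $o(1)$. Hence, by (2), condition (ii) holds with $\delta=o(1)$ and $\omega_j=Ch$. The resulting trajectories satisfy (F) with $p_k=\ell_u^{\Lambda_k}(z_k)$. □

The first inclusion in (3) is the multiplier rule for the interval Hamiltonian $L-\langle p,u\rangle$. Its role in continuous time was anticipated in [12, Sect. 5].

### The Condensed Form with a Signal of Bounded Variation

Where $M$ is a P-matrix, define
$$\beta_V=-(\ell_{uu}^V)^{-1}\ell_{us}^V,\qquad \gamma_V=-(\ell_{uu}^V)^{-1}(\ell^\circ)^V,\qquad V\in\mathcal V .$$
The equation $dv=\beta_V\,d\xi+\gamma_V\,dt$ is the system in which each reservoir follows the Euler–Lagrange equation of the extremum cost selected by $V$.

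**Theorem 3.2** *Let $y$ be a path. Suppose that, on an interval $[a,b]$, the signal has bounded variation and $M(w(t))$ is a P-matrix. If $y$ is a limit of* (C), *then $v$ has bounded variation on $[a,b]$, and there are Borel functions $\pi_V\ge0$ with $\sum_V\pi_V=1$ such that*
$$dv=\sum_{V\in\mathcal V}\pi_V\big(\beta_V(w)\,d\xi+\gamma_V(w)\,dt\big)\quad\text{on }[a,b].\tag{4}$$
*When $[a,b]=[0,1]$, the converse also holds.*

*Proof* The measure $\nu=dt+|d\xi|$ on $[a,b]$ is finite and has no atoms, and $\rho_k\le\nu([t_{k-1},t_k])$ for every cell in $[a,b]$.

Let $y$ be a limit. Condition (C) says that $(I-\Lambda)E_k\underline\ell+\Lambda E_k\overline\ell=0$ for some $\Lambda\in\mathcal D$. For large $N$, Lemma 2.1 applies to the coefficients in (1). It gives convex weights $\pi_{V,k}$ with
$$\Delta u_k=\sum_V\pi_{V,k}\big(\beta_V(w(t_{k-1}))\Delta\xi_k+\gamma_V(w(t_{k-1}))h\big)+o(1)\rho_k .$$
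Regard the weights as step functions, and pass to a subsequence converging weakly* in $L^\infty(\nu)$. Summing over the cells in any subinterval and taking the limit yields (4).

Now let (4) hold on $[0,1]$. We choose vertices $V_1,V_2,\dots$ successively. Let $\pi_V^N$ be the indicator of the union of the cells $(t_{k-1},t_k]$ with $V_k=V$, and put
$$D_V(k)=\int_0^{t_k}(\pi_V-\pi_V^N)\,d\nu .$$
These numbers have sum zero over $V$. Choose $V_k$ to maximize $D_V(k-1)$. Only the chosen one can decrease, and it starts from a nonnegative value. Hence $D_V(k)\ge-\max_j\nu([t_{j-1},t_j])$, and so all the $D_V(k)$ are $o(1)$. It follows that $\pi_V^N\to\pi_V$ weakly*. By equicontinuity of the indefinite integrals,
$$v(t_k)-v(0)=\sum_{j=1}^kG_j+o(1),\qquad G_j=\beta_{V_j}(w(t_{j-1}))\Delta\xi_j+\gamma_{V_j}(w(t_{j-1}))h .$$

Take $\Psi_0(u)=u-v(0)$ and
$$\Psi_k(u_k)=(I-V_k)E_k\underline\ell+V_kE_k\overline\ell\qquad(k\ge1).$$
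Condition (i) holds as before. Suppose that the equations before step $k$ have been solved with $d_j\le\eta$. For $1\le j<k$, (1) gives first $\Delta u_j=O(\rho_j)$, and then
$$\Delta u_j=G_j+O(\rho_j^2+\rho_jd_{j-1}).$$
Therefore
$$|u_{k-1}-v(t_{k-1})|\le o(1)+C\sum_{1\le j<k}\rho_jd_{j-1}.$$
Since $|\Psi_k(v(t_k))|\le C(\rho_k+|v(t_k)-u_{k-1}|)$, condition (ii) holds with $\delta=o(1)$ and $\omega_j=C\rho_{j+1}$. Lemma 3.1 gives trajectories that converge to $y$ and satisfy (C). □

### Collapse of the Condensed Form

**Theorem 3.3** *Let $y$ be a path such that $M(w(t))$ is irreducible for all $t$. Assume one of the following:*

*(a) for every $t$, the matrix $M(w(t))$ has a negative principal minor;*

*(b) $\xi$ has unbounded variation on every interval of positive length, and $q(w(t))\ne0$ for every $t$.*

*Then $y$ is a limit of* (C). *The approximating trajectories can be chosen with $x_0=y(0)$ and $x_N=y(1)$.*

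*Proof* We prescribe the residuals $e_k=E_k\underline\ell$ so that (C) holds automatically and their partial sums follow the path. Eliminating $\Delta u_k$ from (1) gives
$$E_k\overline\ell=M_ke_k+q_k\Delta\xi_k+O(h),\tag{5}$$
where $M_k$ and $q_k$ differ from $M(w(t_k))$ and $q(w(t_k))$ by $O(d(x,y))+o(1)$.

*Step 1: residuals that satisfy the rule.* Put $\chi=0$ in case (a) and $\chi=1$ in case (b). Apply Lemma 2.2 at each $t$, with $b=\chi q(w(t))$. By continuity and compactness, there are $\alpha,\eta_0,l_0>0$ with the following property. Each interval $J\subset[0,1]$ of length at most $l_0$ has a vector $f^J$, with $|f^J|\le C$, such that
$$f_i(M_kf+\chi q_k)_i\le-\alpha\quad\text{for all }i$$
whenever $|f-f^J|\le\alpha$, $t_k\in J$, $d(x,y)\le\eta_0$ and $N$ is large.

If $e_k=\theta f$ for such an $f$, then (5) gives a constant $C_0$ with
$$(E_k\underline\ell)_i(E_k\overline\ell)_i\le-\alpha\theta^2+C_0|\theta|\big(|\Delta\xi_k-\chi\theta|+h\big).$$
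Call $\theta$ *admissible at step $k$* if the right-hand side is nonpositive. Zero is always admissible.

Fix $J$ and $\tau>0$. We claim that, for large $N$, there are admissible numbers $\theta_k$, for $t_k\in\operatorname{int}J$, whose positive and negative parts have sums $\tau^+$ and $\tau^-$, both tending to $\tau$.

In case (a), every fixed $\theta$ is admissible for large $N$. We use $\tau$ at one step, $-\tau$ at another, and zero elsewhere.

In case (b), $\theta=\Delta\xi_k$ is admissible whenever $|\Delta\xi_k|\ge C_0h/\alpha$. The other increments have absolute values summing to at most $C_0/\alpha$. By lower semicontinuity of the variation, $\sum_{t_k\in J}|\Delta\xi_k|\to\infty$, while $\sum_{t_k\in J}\Delta\xi_k$ is bounded. So the admissible increments of each sign have sums tending to infinity in absolute value. Since $\max_k|\Delta\xi_k|\to0$, we can select increments of each sign until their total reaches $\tau$, and use zero elsewhere. This proves the claim.

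*Step 2: a prescribed sum.* Let $\delta>0$, $\tau=2\delta/\alpha$, and $P\in\mathbb R^m$ with $|P|\le\delta$. For $t_k\in\operatorname{int}J$, define
$$
e_k=\begin{cases}\theta_kf^J,&\theta_k\le0,\\[2pt] \theta_k\,(P+\tau^-f^J)/\tau^+,&\theta_k>0.\end{cases}
$$
For large $N$, the vector $(P+\tau^-f^J)/\tau^+$ is within $\alpha$ of $f^J$. Thus these residuals satisfy (C) whenever $d(x,y)\le\eta_0$. They depend continuously on $P$, and
$$\sum_ke_k=P,\qquad\sum_k|e_k|\le C\delta,$$
with $C$ independent of $J$ and $\delta$.

*Step 3: following the path.* Fix a small $\eta_1\le\eta_0$. For $|\zeta|\le\eta_1/4$, consider the path $y^\zeta(t)=y(t)+t\zeta$ and the function
$$Z^\zeta(t)=\underline\ell_u(w^\zeta(t))+\int_0^t\underline\ell_x(w^\zeta)\,dt' .$$
Divide $[0,1]$ into finitely many intervals $J$, of length at most $l_0$, on which every $Z^\zeta$ oscillates by at most $\delta$. On each of them, use Step 2 with $P$ equal to the increment of $Z^\zeta$. Put $e_k=0$ at the division points. Then $Z_k=Z^\zeta(0)+\sum_{j=1}^ke_j$ satisfies $|Z_k-Z^\zeta(t_k)|\le C\delta$.

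Apply Lemma 3.1 to $y^\zeta$ with
$$\Psi_k(u_k)=\underline\ell_u(z_k)+h\sum_{j=1}^k\underline\ell_x(z_j)-Z_k .$$
The derivative is $A+O(h)$. By (2), condition (ii) holds with $C\delta+o(1)$ in place of $\delta$ and with $\omega_j=Ch$. All constants are uniform in $\zeta$.

For small $\delta$ and large $N$, we obtain trajectories $x(\zeta)$, continuous in $\zeta$, with $x_0=y(0)$, $E_k\underline\ell=e_k$ and $d(x(\zeta),y^\zeta)\le\eta_1/8$. Consequently $d(x(\zeta),y)\le\eta_1$, so they satisfy (C).

By (2), $|x_N(\zeta)-y(1)-\zeta|\le\eta_1/4$ for large $N$. Brouwer's theorem gives a fixed point of $\zeta\mapsto y(1)+\zeta-x_N(\zeta)$, and at this point $x_N=y(1)$. Since $\eta_1$ is arbitrarily small, the proof is complete. □

**Corollary 3.1** *Suppose that at least one path exists and that, along every path, $M$ is an irreducible P-matrix and $q$ does not vanish. (For $m=1$, the condition on $M$ is automatic.) Then every path is a limit of* (C) *if and only if $\xi$ has unbounded variation on every interval of positive length.*

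*Proof* Sufficiency is Theorem 3.3. If $\xi$ has bounded variation on some $[a,b]$, then so does the outflow of every limit, by Theorem 3.2. A small perturbation of any path gives a path without this property. □

**Corollary 3.2** *Let $\xi$ have bounded variation, and let the eigenvalues of $A$ and $B$ on $\Omega$ lie in $[\mu,\kappa\mu]$, where $\mu>0$.*

*(i) If $\kappa<3+2\sqrt2$, the limits of* (C) *are exactly the paths satisfying* (4) *on $[0,1]$.*

*(ii) If $\kappa>3+2\sqrt2$, $m\ge2$ and $S$ is compact, there is a quadratic cost with these bounds, depending only on $u$, for which every path is a limit of* (C).

*Proof* (i) Put $\bar\mu=(\kappa+1)\mu/2$. For $g\ne0$,
$$|Ag-\bar\mu g|\le\frac{\kappa-1}{\kappa+1}\,\bar\mu|g|<\frac{\bar\mu|g|}{\sqrt2},$$
and likewise for $B$. Both $Ag$ and $Bg$ make an angle smaller than $\pi/4$ with $g$, so $\langle Ag,Bg\rangle>0$. Thus $\langle f,Mf\rangle>0$ for $f\neq0$. No principal submatrix of $M$ has a nonpositive real eigenvalue, so $M$ is a P-matrix. Apply Theorem 3.2.

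(ii) The matrices
$$A=\begin{pmatrix}1-a&a\\a&1+a\end{pmatrix},\qquad B=\begin{pmatrix}1+a&a\\a&1-a\end{pmatrix}$$
have eigenvalues $1\pm\sqrt2a$. Their ratio is below $\kappa$ when $a$ is slightly larger than $1/2$. The matrix formed by the first row of $A$ and the second row of $B$ has determinant $1-2a<0$. Hence $BA^{-1}$ has a negative principal minor.

Append an identity block to both matrices, and rescale so that all eigenvalues lie in $(\mu,\kappa\mu)$. Each entry of $BA^{-1}$ is a nonzero rational function of the symmetric pair $(A,B)$. A small perturbation therefore makes all entries nonzero and preserves the other properties. Theorem 3.3(a) applies to
$$L=\big[\tfrac12\langle u,Au\rangle,\ \tfrac12\langle u,Bu\rangle+C\big],$$
with $C$ large enough for (A2). □

### The Critical Width

We now let the intervals shrink with the time step. Let
$$L=[c-\epsilon r,\ c+\epsilon r],\qquad 0<\epsilon=\epsilon_N\to0 .$$
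In place of the assumptions on $\underline\ell$ and $\overline\ell$, suppose that $c,r\in C^3$, and that $r\ge0$ and $c_{uu}$ is positive definite on $\Omega$. Put $\hat q=r_{us}-r_{uu}c_{uu}^{-1}c_{us}$.

**Theorem 3.4** *Suppose that $\epsilon_N\sum_{t_k\le t}|\Delta\xi_k|\to\vartheta t$ for every $t\in[0,1]$, where $0\le\vartheta<\infty$. A path is a limit of* (C) *if and only if $c_u(w(\cdot))$ is Lipschitz and*
$$\Big|\frac{d}{dt}c_{u_i}(w)+c_{x_i}(w)\Big|\le\vartheta\,|\hat q_i(w)|\quad\text{a.e.},\qquad1\le i\le m.\tag{6}$$

*Proof* Condition (C) now reads
$$|(E_kc)_i|\le\epsilon|(E_kr)_i|\quad\text{for all }i.\tag{7}$$
Consider a step at which (7) holds and $d_{k-1},d_k\le\eta$. By (1), $|\Delta u_k|\le C\rho_k+C\epsilon|\Delta u_k|$. Hence $\Delta u_k=O(\rho_k)$ and $E_kc=O(\epsilon\rho_k)$. Eliminating $\Delta u_k$ gives
$$E_kr=\hat q(w(t_{k-1}))\Delta\xi_k+O(h+\epsilon\rho_k+\rho_k^2+\rho_kd_{k-1}).\tag{8}$$
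By hypothesis, the measures with masses $\epsilon|\Delta\xi_k|$ at the points $t_k$ converge weakly to $\vartheta\,dt$. In particular,
$$\epsilon\sum_k\rho_k=O(1),\qquad \epsilon\sum_k(h+\epsilon\rho_k+\rho_k^2)\to0 .$$

Let $Z(t)=c_u(w(t))+\int_0^tc_x(w)\,dt'$. If $y$ is a limit, summing (7) and using (8) yields
$$|Z_i(b)-Z_i(a)|\le\vartheta\int_a^b|\hat q_i(w)|\,dt\qquad(a<b).$$
This proves necessity.

Conversely, write $\dot Z=\vartheta\,\Theta(t)\hat q(w)$, with $\Theta$ measurable and diagonal, with entries in $[-1,1]$. There are diagonal matrices $\Theta_j$ with the same bounds such that
$$\epsilon\sum_{j=1}^k\Theta_j\,\hat q(w(t_{j-1}))\,|\Delta\xi_j|=Z(t_k)-Z(0)+o(1).$$
Indeed, for continuous $\Theta$ we take $\Theta_j=\Theta(t_j)$. In general, we sample continuous $L^1$-approximations of $\Theta$ that improve sufficiently slowly with $N$.

Take $\Psi_0(u)=u-v(0)$ and
$$\Psi_k(u_k)=E_kc-\epsilon\operatorname{sgn}(\Delta\xi_k)\,\Theta_kE_kr\qquad(k\ge1).$$
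These equations imply (7), and their derivatives are $c_{uu}+O(h+\epsilon)$. Summing the equations before step $k$ and using (8), we get
$$|c_u(z_{k-1})-c_u(w(t_{k-1}))|\le o(1)+C\sum_{j<k}(h+\epsilon\rho_{j+1})d_j .$$
Moreover,
$$\Psi_k(v(t_k))=c_u(w(t_k))-c_u(z_{k-1})+O(|x_k-y(t_k)|+h+\epsilon).$$
By (2), condition (ii) holds with $\delta=o(1)$ and $\omega_j=C(h+\epsilon\rho_{j+1})$. Lemma 3.1 completes the proof. □

**Corollary 3.3** *For almost every standard Brownian signal $\xi$, the following holds whenever $\epsilon_N\to0$ and $\epsilon_N\sqrt N\to\lambda\in[0,\infty]$.*

*(i) If $\lambda<\infty$, the limits of* (C) *are described by Theorem 3.4 with $\vartheta=\lambda\sqrt{2/\pi}$. For $\lambda=0$, they are the solutions of the classical Euler–Lagrange equation of $c$.*

*(ii) If $\lambda=\infty$, every path along which no component of $\hat q$ vanishes is a limit of* (C).

*Proof* The variable $N^{-1/2}\sum_{t_k\le t}|\Delta\xi_k|$ has mean tending to $t\sqrt{2/\pi}$ and fourth central moment $O(N^{-2})$. The Borel–Cantelli lemma at rational $t$, together with monotonicity, gives almost sure convergence for all $t$. This proves (i).

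For (ii), note that (7) weakens as $\epsilon$ increases. By (i), a path is therefore a limit if it satisfies (6) for some finite $\vartheta$. This is the case when $c_u(w(\cdot))$ is Lipschitz and no component of $\hat q$ vanishes along the path.

For a general path as in (ii), choose a smooth $P$ uniformly close to $c_u(w(\cdot))$, and solve
$$c_u(t,\xi(t),\tilde y,-\dot{\tilde y})=P(t),\qquad\tilde y(0)=y(0).$$
Near $y$, this is an ordinary differential equation whose right-hand side is continuous in $t$ and Lipschitz in $(\tilde y,P)$. By Gronwall's inequality, $\tilde y$ is $C^1$-close to $y$, so it is a limit by the preceding paragraph. A diagonal argument shows that the limits form a $C^1$-closed set of paths. Hence $y$ is a limit. □

## 4 Examples

**One reservoir.** Let $S=\mathbb R\times[0,\infty)$, $g(s)=(1+e^{-s})^{-1}$ and $0<\epsilon<1$. Consider
$$L=\tfrac12\,[1-\epsilon g(s),\ 1+\epsilon g(s)]\,u^2 .$$
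In (F), the multiplier $p_k$ is constant, so
$$\frac{\max_ku_k}{\min_ku_k}\le\frac{1+\epsilon}{1-\epsilon}$$
for every $N$ and every signal. All interior weak LU-solutions thus have nearly constant outflow.

On the other hand, $q=2\epsilon g'(s)u/(1-\epsilon g(s))$ does not vanish for $u>0$. For a Brownian signal and any fixed $\epsilon$, Theorem 3.3 shows that every positive continuous outflow policy is a uniform limit of policies that satisfy (C) and release the same total volume. If instead $\epsilon\sqrt N\to\lambda<\infty$, the limits are the positive Lipschitz policies with
$$|\dot v|\le\lambda\sqrt{2/\pi}\;g'(\xi)\,v\quad\text{a.e.}$$

The hypothesis on $q$ cannot be dropped. For $L=[1,2]\,g(s)u^2$, we have $q=0$, and (C) is the classical discrete Euler–Lagrange equation for every signal.

**Coupled reservoirs with stationary costs.** Suppose that $L$ depends only on $u$. By Jensen's inequality, the constant outflow minimizes both extremum functions, so it is the only weak LU-solution whenever it is feasible.

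If $\kappa<3+2\sqrt2$, the proof of Corollary 3.2(i) applies to the averaged Hessians in (1). It gives $\langle E_k\underline\ell,E_k\overline\ell\rangle>0$ unless $\Delta u_k=0$. Thus (C) is then necessary and sufficient at interior trajectories, for every $N$. For each $\kappa>3+2\sqrt2$, Corollary 3.2(ii) gives a cost of the same type for which (C) excludes no path in the limit.

**The convexification in (4).** For $m=1$ and a Lipschitz signal, (4) says that $v$ is Lipschitz and
$$0\in\Big[\tfrac{d}{dt}\underline\ell_u+\underline\ell_x\ \vee\ \tfrac{d}{dt}\overline\ell_u+\overline\ell_x\Big]\quad\text{a.e.}\tag{9}$$
For $m\ge2$, limits can violate (9). On a compact $S$ that contains a neighbourhood of the paths considered, take
$$\underline\ell=\tfrac12|u|^2,\qquad \overline\ell=u_1^2+u_1u_2+u_2^2-8x_1-2x_2+C,$$
where subscripts now denote components. The vectors $(4,0)$ and $(0,1)$ are among the $\gamma_V$. By Theorem 3.2, a path with $\dot v=(2,\tfrac12)$ is a limit of (C). Yet the second components of the two expressions in (9) are $\tfrac12$ and $1$.

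## 5 Conclusion

The two equivalent formulations of the interval reservoir problem give multiplier rules with different continuous-time limits. The full form leads to an interval maximum principle. The condensed form leads to a convexified Euler–Lagrange inclusion when the signal has bounded variation and $BA^{-1}$ is a P-matrix. Under the hypotheses of Theorem 3.3, it excludes no path at all, although it remains a correct necessary condition for each $N$. In those cases, satisfying the condensed rule on a fine grid is no evidence that a policy is close to optimal.

Our results concern interior trajectories, and the final volume is matched exactly only in Theorem 3.3. We have not characterized the limits of (C) for paths that pass from one regime to another, or for which the smallest principal minor of $M$ is zero. These cases, together with active bounds and system equations that cannot be solved for the control, remain open.
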